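# The Optimal Exponent for the Number of Terms in Ergodic Means of Commuting Nonexpansive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We ask how many terms a weighted average of the points $T_1^{k_1}\cdots T_d^{k_d}x$, fixed in advance, must have in order to be an $\varepsilon$-approximate common fixed point. The average has to work for all commuting nonexpansive mappings $T_1,\dots,T_d$ in a Hilbert space and all $x$ within distance $1$ of a common fixed point. The box means used by Sunthrayuth and Kumam for $d=2$ need on the order of $\varepsilon^{-2d}$ terms. We prove that at least $\varepsilon^{-2}/16$ terms are always necessary, and for each fixed $d$ we construct means with $\varepsilon^{-2-o(1)}$ terms. We also show that equal-weight means on sets with distinct differences need at least a constant times $\varepsilon^{-4}$ terms, and that for fixed small $\varepsilon$ the optimal number is linear in $d$ up to a logarithmic factor. As an application, we use the new means to approximate minimum-norm common fixed points.

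## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the metric projection onto $C$. A mapping $T:C\to C$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. We write $\mathbb N_0=\{0,1,2,\dots\}$ and order $\mathbb Z^d$ coordinatewise. The unit vectors of $\mathbb Z^d$ are $e_1,\dots,e_d$, and $\mathbf 1$ is their sum.

Let $T_1,\dots,T_d:C\to C$ be commuting nonexpansive mappings, and put $T^k=T_1^{k_1}\cdots T_d^{k_d}$. By a *mean* we understand a finitely supported probability measure $\mu$ on $\mathbb N_0^d$. Its *number of terms* is the size of its support. Put $T(\mu)x=\sum_k\mu(k)T^kx$, and define the *residual* of $\mu$ by

$$\rho(\mu)=\sup\ \max_{1\le i\le d}\|T_iT(\mu)x-T(\mu)x\|. \tag{1}$$

The supremum is over all $H$, $C$, $T_1,\dots,T_d$, and all $x\in C$ within distance $1$ of a common fixed point. We study

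$$N_d(\varepsilon)=\min\{|\operatorname{supp}\mu|:\rho(\mu)\le\varepsilon\}. \tag{2}$$

The following means are standard.

1. For $d=1$, the Cesàro means appear in the nonlinear ergodic theorem of Baillon [1]. Brézis and Browder [2] allowed more general weights.
2. For $d=2$, Shimizu and Takahashi [3] averaged over the triangle $k_1+k_2\le n$, and Atsushiba and Takahashi [4] over a square.
3. Both are instances of *left regular* sequences of means, which are used for amenable semigroups in [5]. On $\mathbb N_0^d$, regularity says that $\mu_n$ and each fixed translate of it become close in $\ell^1$.

In 2013, Sunthrayuth and Kumam [6] combined left regular means with systems of equilibrium problems. Their proof uses regularity to make the quantity in (1) tend to zero [6, (101)]. For two commuting mappings, their Corollary 12 and Theorem 16 use the square mean, the latter in the iteration

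$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_C\Big[(1-\alpha_n)\frac1{n^2}\sum_{i,j=0}^{n-1}T_1^iT_2^jx_n\Big]. \tag{3}$$

The uniform mean on a box of side $n$ has $n^d$ terms and residual of exact order $n^{-1/2}$ (Corollary 11). It therefore needs on the order of $\varepsilon^{-2d}$ terms. The usual estimate by regularity cannot certify a better exponent for any mean (Remark 5).

For orthogonal linear mappings, much sparser means exist. There the problem is one of small Fourier coefficients, as for small-bias spaces [7] and random Cayley graphs [8], and independent sampling gives $O_d(\varepsilon^{-2}\log(1/\varepsilon))$ terms. We know of no earlier bound for nonlinear mappings with an exponent independent of $d$.

In this paper we determine the exponent. For every $d$ and all $0<\varepsilon\le\varepsilon_0(d)$,

$$\frac1{16\varepsilon^2}\le N_d(\varepsilon)\le\frac1{\varepsilon^2}\exp\Big(5\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\Big). \tag{4}$$

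Thus the $n^2$ terms in (3) can be reduced to $n^{1+o(1)}$ with the same residual, and not below a constant times $n$. The same holds for any fixed number of mappings. Independent sampling from a large box does not achieve this: an explicit nonlinear mapping forces the exponent $4$ (Theorem 13).

Our means are built from digit sums in base $b$, whose exponential sums factor over the digits, as in Gelfond [9]. Each digit reduces a certain squared norm by a factor of about $b$ through Fourier cancellation. The new point is that the error caused by nonlinearity decreases at the same geometric rate, so the cancellation can be iterated.

## 2. Preliminaries

For a finitely supported real function $\phi$ on $\mathbb Z^d$, let $\phi^s(k)=\phi(k-s)$ and $\hat\phi(\theta)=\sum_k\phi(k)e^{\mathrm i\theta\cdot k}$. Convolution is denoted by $*$, and $\delta_k$ is the unit mass at $k$.

Given data as in (1), translate so that the common fixed point is $0$. Put $y_k=T^kx$ and $y[\phi]=\sum_k\phi(k)y_k$. Then $\|y_k\|\le1$. Define

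$$D(k,l)=\tfrac12\|y_k-y_l\|^2\quad(k,l\in\mathbb N_0^d),$$

and put $D(k,l)=2$ for all other $k,l\in\mathbb Z^d$. The mappings commute and are nonexpansive, so

$$0\le D(k+s,l+s)\le D(k,l)\le2,\qquad k,l\in\mathbb Z^d,\ s\ge0. \tag{5}$$

For $0\le s\le s'$, define the bilinear forms

$$D(\phi,\psi)=\sum_{k,l}\phi(k)\psi(l)D(k,l),\qquad \Delta_{s,s'}(\phi,\psi)=D(\phi^s,\psi^s)-D(\phi^{s'},\psi^{s'}).$$

If $\phi,\psi$ are means, then $\Delta_{s,s'}(\phi,\psi)$ is nondecreasing in $s'$. Since $|D-1|\le1$, also

$$0\le\Delta_{s,s'}(\phi,\psi)\le\|\phi^{s'}-\phi^s\|_1+\|\psi^{s'}-\psi^s\|_1. \tag{6}$$

If $\pi$ is supported in $\mathbb N_0^d$ and has total mass zero, then $\|y[\pi]\|^2=-D(\pi,\pi)$. Hence

$$\|y[\pi^{s'}]\|^2-\|y[\pi^s]\|^2=\Delta_{s,s'}(\pi,\pi). \tag{7}$$

We shall use three known results.

**Lemma 1** (Kirszbraun–Valentine [10]). *A nonexpansive mapping from a subset of $H$ into $H$ extends to a nonexpansive mapping of $H$.*

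**Lemma 2** (Alon [11]). *Let a real $n\times n$ matrix have diagonal entries $1$ and other entries of modulus at most $\varepsilon$, where $n^{-1/2}\le\varepsilon<1/4$. Then its rank is at least $c\log n/(\varepsilon^2\log(1/\varepsilon))$, where $c>0$ is an absolute constant.*

**Lemma 3** (see [12]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\sigma_n)a_n+\sigma_nt_n$, where $\sigma_n\in(0,1)$, $\sum\sigma_n=\infty$, and $\limsup t_n\le0$. Then $a_n\to0$.*

The next lemma is the classical variance argument of nonlinear ergodic theory (compare [2]).

**Lemma 4.** *For every mean $\mu$ and every $i$,*

$$\|T_iy[\mu]-y[\mu^{e_i}]\|^2\le\Delta_{0,e_i}(\mu,\mu). \tag{8}$$

*Proof.* For every $z\in H$ we have $\sum_k\mu(k)\|y_k-z\|^2=D(\mu,\mu)+\|y[\mu]-z\|^2$. Apply this identity to both sides of

$$\sum_k\mu(k)\|y_{k+e_i}-T_iy[\mu]\|^2\le\sum_k\mu(k)\|y_k-y[\mu]\|^2.\qquad\square$$

*Remark 5.* Put $\delta=\max_i\|\mu^{e_i}-\mu\|_1$. From (6) and (8) we get the usual estimate

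$$\rho(\mu)\le\sqrt{2\delta}+\delta. \tag{9}$$

For $d\ge2$, the discrete Sobolev (Loomis–Whitney) inequality [13] gives $\|\mu\|_{d/(d-1)}\le\delta/2$. By Hölder's inequality, a mean with $m$ terms has $\delta\ge2m^{-1/d}$. Thus (9) never gives more than $\rho(\mu)=O(m^{-1/(2d)})$.

The following is a bound of Salem–Zygmund type.

**Lemma 6.** *Let $b,L\ge1$ be integers, and let $\gamma$ be the uniform mean on $Q=\{0,\dots,L-1\}^d$. Let $\xi_0,\dots,\xi_{b-1}$ be independent with law $\gamma$. With probability at least $1/2$,*

$$\eta:=\sup_{\omega\in\mathbb R,\ \theta\in\mathbb R^d}\Big|\frac1b\sum_{a=0}^{b-1}e^{\mathrm ia\omega}\big(e^{\mathrm i\theta\cdot\xi_a}-\hat\gamma(\theta)\big)\Big|\le C_0\sqrt{\frac{d\log(2dbL)}b}, \tag{10}$$

*where $C_0$ is an absolute constant.*

*Proof.* At a fixed $(\omega,\theta)$, the summands are independent, centered, and of modulus at most $2$. Apply Hoeffding's inequality to the real and imaginary parts. The average then exceeds $t$ in modulus with probability at most $4e^{-bt^2/16}$.

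The average is $2\pi$-periodic and $2bL$-Lipschitz in each of its $d+1$ variables. Hence its supremum is within $2/b$ of its maximum on a grid with at most $(7(d+1)b^2L)^{d+1}$ points. A union bound over the grid gives (10). $\square$

**Lemma 7.** *Let $W,W'\subset\mathbb N_0^d$ be finite and nonempty, let $\kappa$ be supported in $W'$, and let $w_k\in H$ for $k\in\mathbb N_0^d$. Then, for every $s\ge0$,*

$$\frac1{|W|}\sum_{s'\in s+W}\Big\|\sum_k\kappa(k)w_{s'+k}\Big\|^2\le\frac{|W+W'|}{|W|}\,\|\hat\kappa\|_\infty^2\,\sup_k\|w_k\|^2.$$

*Proof.* Set $w_k=0$ outside $s+W+W'$, which does not change the left side. Extend the outer sum to $\mathbb Z^d$ and apply Plancherel's theorem. $\square$

The last lemma controls the loss of isometry for two means arranged along a progression. Only one of them has to be spread out.

**Lemma 8.** *Let $L,M,R,t$ be positive integers, and let $v\in\mathbb N_0^d$ satisfy $v\ge M\mathbf 1$. Let*

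$$\phi=\frac1R\sum_{a=0}^{R-1}(\phi_a)^{av},\qquad\psi=\frac1R\sum_{a=0}^{R-1}(\psi_a)^{av},$$

*where $\phi_a,\psi_a$ are means supported in $[0,M)^d$. Suppose that all the $\phi_a$, or all the $\psi_a$, are pointwise at most $L^{-d}$. Then, for $0\le s\le s'\le s+tv$,*

$$\Delta_{s,s'}(\phi,\psi)\le\frac{4(t+1)}R\Big(\frac{2M}L\Big)^d. \tag{11}$$

*Proof.* By monotonicity we may take $s'=s+tv$. For $c\in\mathbb Z$ and $h\in\mathbb Z^d$, put $F_{c,h}(k)=D(k,k+cv+h)$. By (5), this function is nonincreasing in $k$ and has values in $[0,2]$.

Consider points $k=s+av+p$ and $l=s+a'v+q$ with $p,q\in[0,M)^d$. Put $c=a'-a$ and $h=q-p$. Since $0\le p\le v$,

$$D(k,l)-D(k+tv,l+tv)\le F_{c,h}(s+av)-F_{c,h}\big(s+(a+t+1)v\big). \tag{12}$$

For fixed $a,a'$, the pairs $(p,q)$ with $q-p=h$ have $\phi_a\otimes\psi_{a'}$-measure at most $L^{-d}$. For fixed $c,h$, the right side of (12) is nonnegative, and its sum over $a$ telescopes to at most $2(t+1)$. There are at most $2R$ values of $c$ and $(2M)^d$ values of $h$. Therefore

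$$\Delta_{s,s'}(\phi,\psi)\le R^{-2}\cdot2R\cdot(2M)^d\cdot L^{-d}\cdot2(t+1).\qquad\square$$

## 3. Main Results

**Theorem 9.** *For every $d\ge1$ there is a constant $C_d$ with the following property. Let $b,r\ge2$ be integers and $m=b^r$. Then there are distinct points $k_0\le k_1\le\dots\le k_{m-1}$ of $\mathbb N_0^d$, with coordinates at most $2rm^{3/2}$, whose uniform mean $\mu$ satisfies*

$$\rho(\mu)^2\le\frac{b\,(C_d\log m)^r}m. \tag{13}$$

*Proof.* Put $L=\lceil\sqrt m\rceil$, $M=rL$, and $u=M\mathbf 1$. Take $Q$ and $\gamma$ as in Lemma 6, and fix $\xi_0,\dots,\xi_{b-1}\in Q$ satisfying (10). For $0\le a<m$ with base-$b$ expansion $a=\sum_{j=1}^ra_jb^{r-j}$, define

$$k_a=au+\xi_{a_1}+\dots+\xi_{a_r}. \tag{14}$$

Since $k_a\in au+[0,M)^d$, these points are distinct and increasing. Their coordinates are less than $mM\le2rm^{3/2}$.

For $1\le j\le r$, put $v_j=b^{r-j}u$ and

$$\nu_j=\frac1b\sum_{a=0}^{b-1}\delta_{av_j+\xi_a},\qquad\lambda_j=\frac1b\sum_{a=0}^{b-1}\gamma^{av_j},$$

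$$\mu_j=\nu_1*\dots*\nu_j,\qquad\pi_j=(\nu_1-\lambda_1)*\dots*(\nu_j-\lambda_j).$$

Then $\mu=\mu_r$. Put $\pi_0=\delta_0$, and set

$$A=\max\{4,\ 2^{d+1}b\eta^2\},\qquad B=8b(2r)^d.$$

By (10), $A\le C_d'\log m$ with $C_d'$ depending only on $d$. Now fix arbitrary data as in (1).

First, we show that for $1\le j\le r$ and $0\le s\le s'\le s+bv_j$,

$$\|y[\pi_j^s]\|^2+\Delta_{s,s'}(\mu_j,\mu_j)\le\|y[\pi_j^{s'}]\|^2+B\Big(\frac4b\Big)^j. \tag{15}$$

Expanding the product gives

$$\pi_j=\sum_{J\subset\{1,\dots,j\}}(-1)^{|J|}\phi_J, \tag{16}$$

where $\phi_J$ is the convolution of the $\lambda_i$ with $i\in J$ and the $\nu_i$ with $i\le j$, $i\notin J$. In particular, $\phi_\emptyset=\mu_j$.

As the digits vary, $a_1v_1+\dots+a_jv_j$ runs once through $0,v_j,\dots,(b^j-1)v_j$. So every $\phi_J$ has the form in Lemma 8, with $R=b^j$ and $v=v_j$. If $J\ne\emptyset$, each of its $R$ pieces has $\gamma$ as a convolution factor and is therefore pointwise at most $L^{-d}$. Lemma 8 with $t=b$ gives

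$$0\le\Delta_{s,s'}(\phi_J,\phi_{J'})\le Bb^{-j}\quad\text{unless }J=J'=\emptyset.$$

There are fewer than $4^j$ such pairs $(J,J')$. Hence

$$\Delta_{s,s'}(\pi_j,\pi_j)\ge\Delta_{s,s'}(\mu_j,\mu_j)-B(4/b)^j.$$

Since $\pi_j$ has total mass zero, (15) follows from (7).

Next, we show that $E_j:=\sup_{s\ge0}\|y[\pi_j^s]\|^2$ satisfies

$$E_j\le(1+jB)\Big(\frac Ab\Big)^j,\qquad0\le j\le r. \tag{17}$$

Clearly $E_0\le1$. Let $j\ge1$, and put $W=\{av_j+q:0\le a<b,\ q\in Q\}$. Then $|W|=bL^d$ and $|W+W|\le2^{d+1}|W|$, and every element of $W$ is at most $bv_j$.

The function $\kappa=\nu_j-\lambda_j$ is supported in $W$. Taking $\omega=\theta\cdot v_j$ in (10) gives $\|\hat\kappa\|_\infty\le\eta$. Moreover, with $w_k=y[\pi_{j-1}^k]$,

$$y[\pi_j^{s'}]=\sum_k\kappa(k)w_{s'+k}.$$

Drop the nonnegative term $\Delta_{s,s'}(\mu_j,\mu_j)$ from (15) and average over $s'\in s+W$. By Lemma 7,

$$E_j\le2^{d+1}\eta^2E_{j-1}+B\Big(\frac4b\Big)^j\le\frac AbE_{j-1}+B\Big(\frac Ab\Big)^j.$$

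This proves (17) by induction.

Finally, we estimate the residual. Put $\Theta=2rB(A/b)^r$. By (17),

$$E_r+B(4/b)^r\le\Theta.$$

Take $j=r$, $s=0$, and $s'=e_i$ in (15). This gives $\Delta_{0,e_i}(\mu,\mu)\le\Theta$, so by Lemma 4,

$$\|T_iy[\mu]-y[\mu^{e_i}]\|\le\sqrt\Theta. \tag{18}$$

For $J\ne\emptyset$ we have $\|\phi_J^{e_i}-\phi_J\|_1\le\|\gamma^{e_i}-\gamma\|_1=2/L$. From (16) with $j=r$,

$$\|y[\mu^{e_i}]-y[\mu]\|\le2\sqrt{E_r}+\frac{2^{r+1}}L\le4\sqrt\Theta, \tag{19}$$

where we used $4^r/L^2\le A^r/m\le\Theta$. Adding (18) and (19), we obtain

$$\rho(\mu)^2\le25\Theta=400\,r(2r)^d\,\frac{bA^r}m.$$

The factor $400\,r(2r)^d$ is at most the $r$th power of a constant depending only on $d$. This proves (13). $\square$

The matching lower bound holds even when negative weights are allowed.

**Theorem 10.** *Let $\mu$ be a finitely supported real function on $\mathbb N_0^d$ with $\sum_k\mu(k)=1$. Suppose that the first coordinate takes at most $m$ values on its support. Then there are commuting nonexpansive mappings $T_1,\dots,T_d$ of a Euclidean space, all fixing $0$, and a unit vector $x$ such that*

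$$\|T_1T(\mu)x-T(\mu)x\|\ge\frac1{4\sqrt m}. \tag{20}$$

*Proof.* Take $T_2=\dots=T_d=I$. Let $(c_k)_{k\ge0}$ be the first marginal of $\mu$. It has sum $1$ and at most $m$ nonzero entries. Let $N$ be the least index with $\sum_{k\le N}|c_k|\ge1/2$, and put

$$h_k=1-\sum_{j<k}|c_j|\in(1/2,1],\qquad0\le k\le N.$$

Let $f_0,\dots,f_N$ be an orthonormal basis of $\mathbb R^{N+1}$. Put $y_k=h_kf_k$ for $k\le N$, put $y_{N+1}=0$, and let $z=\sum_{k\le N}c_ky_k$. Define

$$T_1y_k=y_{k+1}\quad(k\le N),\qquad T_10=T_1z=0.$$

The $y_k$ are orthogonal and have nonincreasing norms. So no distance among $0,y_0,\dots,y_N$ increases. For $k<N$, the $k$th coordinate gives

$$\|z-y_k\|\ge h_k|1-c_k|\ge h_k-|c_k|=h_{k+1}=\|T_1z-T_1y_k\|.$$

The points $z$, $y_N$, and $0$ have the same image. Thus $T_1$ is well defined and nonexpansive, and Lemma 1 extends it to $\mathbb R^{N+1}$.

For $x=y_0$ we have $T(\mu)x=z$. By the Cauchy–Schwarz inequality,

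$$\|T_1z-z\|=\|z\|\ge\frac12\Big(\sum_{k\le N}c_k^2\Big)^{1/2}\ge\frac1{4\sqrt m}.\qquad\square$$

**Corollary 11.** *Fix $d\ge1$.*

(i) *The uniform mean on $\{0,\dots,n-1\}^d$ has residual between $1/(4\sqrt n)$ and $4/\sqrt n$.*

(ii) *The bounds (4) hold for all sufficiently small $\varepsilon$. In particular, $N_d(\varepsilon)=\varepsilon^{-2-o(1)}$.*

(iii) *The upper bound in (4) is attained by an equal-weight mean that can be computed with $\varepsilon^{-3-o(1)}$ evaluations of $T_1,\dots,T_d$.*

*Proof.* Part (i) follows from Theorem 10 and from (9) with $\delta=2/n$. Theorem 10 also gives the lower bound in (4).

For the upper bound, put $\Lambda=\log(1/\varepsilon)$ and apply Theorem 9 with

$$r=\Big\lceil\sqrt{\Lambda/\log\Lambda}\Big\rceil,\qquad b=\big\lceil\Lambda^2\varepsilon^{-2/(r-1)}\big\rceil.$$

For small $\varepsilon$ we have $r\ge3$ and

$$\log m\le2\Lambda+\frac{2\Lambda}{r-1}+r\log(2\Lambda^2)\le2\Lambda+5\sqrt{\Lambda\log\Lambda}.$$

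Hence $C_d\log m\le\Lambda^{4/3}$ for small $\varepsilon$, and so $(C_d\log m)^r\le\Lambda^{2(r-1)}$. Now (13) gives $\rho(\mu)^2\le\Lambda^{2(r-1)}b^{1-r}\le\varepsilon^2$.

The points $k_a$ lie on one increasing lattice path from $0$ of length at most $2drm^{3/2}$. Following this path computes every $T^{k_a}x$, which proves (iii). $\square$

The constant $C_d$ in our proof grows exponentially with $d$. For many mappings, a construction with a single level is better.

**Theorem 12.** *There are absolute constants $c,K>0$ such that, for all $d\ge1$ and $0<\varepsilon<1/4$,*

$$N_d(\varepsilon)\le\frac{Kd\log(d/\varepsilon)}{\varepsilon^4}. \tag{21}$$

*If moreover $2^d\ge\varepsilon^{-2}$, then*

$$N_d(\varepsilon)\ge\frac{cd}{\varepsilon^2\log(1/\varepsilon)}. \tag{22}$$

*Proof.* Let $b,L,R$ be positive integers, and choose $\xi_a$ satisfying (10). Put $u=dL\mathbf 1$ and

$$\nu=\frac1b\sum_{a<b}\delta_{\xi_a},\qquad\sigma=\frac1R\sum_{a<R}\delta_{au},\qquad\mu=\sigma*\nu,\qquad\lambda=\sigma*\gamma,\qquad\pi=\mu-\lambda.$$

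Translation by $u$ changes each of $\mu$ and $\lambda$ by at most $2/R$ in $\ell^1$. By (6) and monotonicity, $\Delta_{s,s'}(\mu,\lambda)\le4/R$ whenever $0\le s\le s'\le s+u$. For such $s,s'$, (7) gives

$$\|y[\pi^s]\|^2+\Delta_{s,s'}(\mu,\mu)\le\|y[\pi^{s'}]\|^2+8/R. \tag{23}$$

Average over $s'\in s+W$, where $W=\{0,\dots,dL-1\}^d$. Apply Lemma 7 with $W'=Q$, $\kappa=\nu-\gamma$, and $w_k=y[\sigma^k]$. Since $|W+Q|/|W|\le(1+1/d)^d<3$, we get

$$\|y[\pi^s]\|^2\le3\eta^2+8/R\quad\text{for all }s\ge0.$$

Then (23) yields $\Delta_{0,e_i}(\mu,\mu)\le3\eta^2+16/R$. Also $\|\lambda^{e_i}-\lambda\|_1\le2/L$. Arguing as in (18) and (19),

$$\rho(\mu)\le3\sqrt{3\eta^2+16/R}+2/L.$$

Take $L=\lceil4/\varepsilon\rceil$, $R=\lceil K_1\varepsilon^{-2}\rceil$, and $b=\lceil K_1d\varepsilon^{-2}\log(d/\varepsilon)\rceil$, with $K_1$ a large absolute constant. Then $\rho(\mu)\le\varepsilon$, and $\mu$ has at most $bR$ terms. This proves (21).

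For (22), we follow Alon's argument for small-bias spaces [11]. Let $\mu$ have $m$ terms and $\rho(\mu)\le\varepsilon$. For $\chi\in\{\pm1\}^d$, put $g(\chi)=\sum_k\mu(k)\prod_i\chi_i^{k_i}$. The mappings $T_ix=\chi_ix$ on $\mathbb R$, with $x=1$, show that $|g(\chi)|\le\varepsilon/2$ for $\chi\ne\mathbf 1$. The $2^d\times2^d$ matrix $(g(\chi\chi'))_{\chi,\chi'}$ has unit diagonal and is a sum of $m$ matrices of rank one. Lemma 2 gives (22). $\square$

Our last example shows that the repeated differences in (14) are essential. Call $S\subset\mathbb Z^d$ a *Sidon set* if each nonzero vector has at most one representation as a difference of two elements of $S$.

**Theorem 13.** *There is an absolute constant $c>0$ such that the uniform mean $\mu$ on any Sidon set $S\subset\mathbb N_0^d$ with $m$ elements satisfies $\rho(\mu)\ge cm^{-1/4}$.*

*Proof.* For a large integer $K$, the map $k\mapsto\sum_iK^{i-1}k_i$ is injective on $S$ and has a Sidon image. Taking $T_i=T^{K^{i-1}}$ reduces the problem to $d=1$.

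Put $q=\lceil\sqrt m\rceil$. Partition $\mathbb N_0$ into at most $q$ intervals, each containing at most $q$ points of $S$. Let $I(k)$ be the interval containing $k$. Call $k$ a *cut* if $I(k+1)\ne I(k)$, and let $c_k<q$ be the number of cuts that are at least $k$.

Take mutually orthogonal orthonormal systems $(f_j)_{j\in\mathbb Z}$ and $(g_k)_{k\ge0}$, and define

$$y_k=\frac1{\sqrt q}\sum_{l\in S\cap I(k)}f_{k-l}+t_kg_k.$$

Here $t_k\ge0$ is chosen so that $\|y_k\|^2=1+2c_k/q$. This is possible because the first summand has norm at most $1$.

For $k\ne k'$, the Sidon property gives $\langle y_k,y_{k'}\rangle\in\{0,1/q\}$. This inner product is unchanged under $(k,k')\mapsto(k+1,k'+1)$ unless $k$ or $k'$ is a cut. The squared norm decreases by $2/q$ at each cut and is constant otherwise. Hence

$$0\le\|y_k-y_{k'}\|^2-\|y_{k+1}-y_{k'+1}\|^2\le6/q, \tag{24}$$

and the middle expression vanishes unless $k$ or $k'$ is a cut. By Lemma 1 there is a nonexpansive $T$ on the whole space with $T0=0$ and $Ty_k=y_{k+1}$.

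At most $2qm$ pairs in $S\times S$ involve a cut. The proof of Lemma 4 does not use the normalization of the orbit, so (24) gives

$$\|Ty[\mu]-y[\mu^1]\|^2\le\frac{2qm}{m^2}\cdot\frac3q=\frac6m.$$

On the other hand, $\langle y_k,f_0\rangle$ equals $q^{-1/2}$ for $k\in S$ and $0$ otherwise. At most one $k\in S$ has $k+1\in S$. Therefore

$$\|y[\mu]-y[\mu^1]\|\ge q^{-1/2}(1-1/m).$$

Since $\|y_0\|\le\sqrt3$, rescaling gives

$$\sqrt3\,\rho(\mu)\ge q^{-1/2}(1-1/m)-\sqrt{6/m}.$$

This proves the claim for large $m$. Theorem 10 covers the remaining values. $\square$

*Remark 14.* Draw $m$ independent uniform points from a box of side $L=m^5$. With probability at least $1-1/m$ they are distinct and form a Sidon set, so their mean has residual at least $cm^{-1/4}$. For orthogonal linear mappings, Lemma 6 and the spectral theorem show that the same mean has residual $O_d(\sqrt{\log m/m})$ with probability at least $1/2$. The failure of sampling is therefore a nonlinear effect.

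## 4. Some Applications

We now use the sparse means in (3) to approximate the common fixed point of least norm. The convergence argument is that of Shimizu and Takahashi [3]. It needs neither left regularity nor the condition $\|\mu_{n+1}-\mu_n\|\to0$ of [6].

**Theorem 15.** *For each $d$ there are equal-weight means $\mu_n$ on $\mathbb N_0^d$, with $n^{1+o(1)}$ terms, that have the following property. Let $T_1,\dots,T_d:C\to C$ be commuting nonexpansive mappings whose common fixed point set $\mathcal F$ is nonempty. Let $\alpha_n\in(0,1)$ and $\beta_n\in[0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n(1-\beta_n)=\infty$. Given $x_1\in C$, define*

$$w_n=T(\mu_n)x_n,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)P_C[(1-\alpha_n)w_n]. \tag{25}$$

*Then $x_n$ converges strongly to $\hat x=P_{\mathcal F}(0)$, and*

$$\max_i\|T_iw_n-w_n\|\le\frac{\max\{\|x_1-\hat x\|,\|\hat x\|\}}{\sqrt n}. \tag{26}$$

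*Proof.* By Corollary 11, choose $\mu_n$ with $\rho(\mu_n)\le n^{-1/2}$. Put $z_n=P_C[(1-\alpha_n)w_n]$. Since $\|w_n-\hat x\|\le\|x_n-\hat x\|$,

$$\|z_n-\hat x\|\le(1-\alpha_n)\|x_n-\hat x\|+\alpha_n\|\hat x\|.$$

By induction, $\|x_n-\hat x\|\le\max\{\|x_1-\hat x\|,\|\hat x\|\}$. Rescaling in (1) now gives (26).

By the demiclosedness principle [14], every weak cluster point $v$ of $(w_n)$ lies in $\mathcal F$, and so $\langle\hat x,\hat x-v\rangle\le0$. Hence $t_n=2\langle\hat x,\hat x-(1-\alpha_n)w_n\rangle$ satisfies $\limsup t_n\le0$. Moreover,

$$\|z_n-\hat x\|^2\le\|(1-\alpha_n)(w_n-\hat x)-\alpha_n\hat x\|^2\le(1-\alpha_n)\|x_n-\hat x\|^2+\alpha_nt_n.$$

With $\sigma_n=\alpha_n(1-\beta_n)$, convexity gives

$$\|x_{n+1}-\hat x\|^2\le(1-\sigma_n)\|x_n-\hat x\|^2+\sigma_nt_n.$$

Lemma 3 completes the proof. $\square$

*Remark 16.* There is no such finite replacement for the integral means in Corollaries 13 and 14 of [6], if the residual is measured uniformly over $0\le t\le1$. Let a mean be supported on finitely many times $t_j\ge0$. Dirichlet's approximation theorem gives $\omega\ge\pi$ with every $e^{\mathrm i\omega t_j}$ as close to $1$ as we wish. For the plane rotations $T(t)x=e^{\mathrm i\omega t}x$, the residual at $t=\pi/\omega$ is then as close to $2$ as we wish.

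*Remark 17.* Our lower bounds concern averages over one orbit with points and weights fixed in advance. They do not apply to methods that feed averages back into the mappings, such as Halpern's iteration. We do not claim that the number of evaluations in Corollary 11(iii) is optimal. We also leave open whether the subpolynomial factor in (4) is needed for $d\ge2$, and which power of $\varepsilon$ between (21) and (22) is correct when $d$ is large.
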